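\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{observation}[thm]{Observation}
\newtheorem{question}[thm]{Open Problem}
\newtheorem{example}[thm]{Example}
\numberwithin{thm}{section}

\def\e{\mathbb{E}\,}
\def\p{\mathbb{P}}
\def\BZ{\mathbb{Z}}
\def\BR{\mathbb{R}}
\def\BF{\mathbb{F}}
\def\dtv{d_{\rm TV}}
\def\law{\mathcal{L}}
\def\bX{\mathbf{X}}
\def\bXn{\mathbf{X}^{(n)}}
\def\Xn{X^{(n)}}
\def\bv{\mathbf{v}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Following the countdown with i.i.d.\ columns]{How closely can a matrix over $\BF_q$ with i.i.d.\ columns follow the countdown process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

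\begin{document}

\begin{abstract}
Arratia and Earnest showed that the corank of a uniform random matrix over $\BF_q$ with $n$ rows, followed as columns are added, is at total variation distance of order $q^{-n}$ from a limiting countdown process. For fixed $q$, we ask how much closer one can come with i.i.d.\ columns of an arbitrary law on $\BF_q^n$. For the time to reach full rank, and for the corank at two fixed times, the least distance has order $q^{-n}/n$, and we find the constants. For the corank at one fixed time, it is $q^{-\Theta(n^2)}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sect intro}

Arratia and Earnest \cite{AE}, sharpening bounds of Fulman and Goldstein \cite{FG}, compared $\Xn_t$, which is $n$ minus the rank of $n+t$ independent uniform vectors in $\BF_q^n$, with its limit $X_t$. They also compared the times $S_n$ and $S$ at which these processes hit zero. With $x=1/q$, $g_k=\prod_{i=1}^k(1-x^i)$, $g=g_\infty$, and $p=x^{n+1}/(1-x)$, their results as $n\to\infty$ are $\dtv(\bX,\bXn)\sim p$ for the whole process, and
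\begin{equation}\label{quote AE}
\dtv(S,S_n)\sim g\,p,\qquad \dtv(X_t,\Xn_t)\sim \frac{g}{g_{|t|}}\,x^{\max(t,0)}\,p .
\end{equation}
These are exact for uniform columns. We ask how far they can be improved by drawing the columns independently from some other law $\mu$ on $\BF_q^n$. The law may depend on $n$, and the entries within a column may be dependent. Write $\delta_n(S)$ for the infimum over $\mu$ of the distance for the hitting time, and $\delta_n(T)$ for the infimum of the distance for the joint law of the coranks at a set $T$ of times.

Theorem \ref{thm hitting} shows that for the hitting time one can gain a factor of order $n$, and no more:
\[
\delta_n(S)\sim \frac{4g}{3}\cdot\frac pn\quad (q=2),\qquad
\delta_n(S)\sim \frac{g}{q-1}\cdot\frac pn\quad (q\ge3).
\]
Theorem \ref{thm two} gives $\delta_n(\{s,t\})\sim c_{s,t}\,p/n$ for fixed $s<t$, with an explicit $c_{s,t}>0$. Theorem \ref{thm window} gives $\delta_n([-m,\infty))\sim mp/n$ when $m\to\infty$ and $m<n$. In all three cases, adding a small atom at zero to the uniform law is asymptotically optimal. A single fixed time behaves quite differently. Theorem \ref{thm one} gives
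\[
q^{-(1+o(1))n^2}\le \delta_n(\{t\})\le q^{-(\gamma_q-o(1))n^2},
\]
where $\gamma_q>0$ for every $q$, and $\gamma_q\to1$ as $q\to\infty$. We do not determine the constant in this exponent for fixed $q$.

For uniform matrices, Xu and Zhu \cite{XZ} expand the distance at one time by a spectral method. For independent nonuniform entries, convergence to the same limit and upper bounds on the error are found in \cite{KK,Maples,KN}. The closest work that optimizes over all column laws is by Kova\v{c}evi\'c \cite{Kov}, who shows that the uniform law on nonzero vectors makes the rank stochastically largest. That law overshoots the limit: a square matrix is nonsingular with probability $g_n/(1-x^n)^n$, which exceeds $g$ by order $nq^{-n}$. We use his concavity theorem in Lemma \ref{a priori}.

\section{The countdown, with an arbitrary column law}\label{sect setup}

\subsection{Uniform columns}
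We recall what we need from \cite{AE}. Let $Z_1,Z_2,\ldots$ be independent, with $\p(Z_i\ge k)=x^{ik}$. The countdown process $\bX=(X_t)_{t\in\BZ}$ equals $-t$ for all sufficiently negative $t$, descends by unit steps, spends $1+Z_i$ units of time at height $i$, and is absorbed at $0$. It is a Markov chain, which stays at height $i$ with probability $x^i$. Replacing $Z_i$ by $0$ for $i>n$ gives $\bXn$. The hitting times are $S=\sum_i Z_i$ and $S_n=\sum_{i\le n}Z_i$. The difference $R_n=S-S_n$ is independent of $\bXn$, and
\begin{equation}\label{shift}
X_t=\Xn_{t-R_n}\ \text{ if } R_n\le n+t,\qquad
\p(R_n=j)=\frac{g}{g_n}\cdot\frac{x^{(n+1)j}}{g_j}.
\end{equation}
For $k\ge t^-:=\max(0,-t)$, with $k\le n$ in the first formula,
\begin{equation}\label{marginals}
\p(\Xn_t=k)=\frac{x^{k(t+k)}\,g_{n+t}\,g_n}{g_{n-k}\,g_k\,g_{t+k}},\qquad
\p(X_t=k)=\frac{x^{k(t+k)}\,g}{g_k\,g_{t+k}}.
\end{equation}
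Finally, $\pi_t:=\p(S=t)=x^tg/g_t$ for $t\ge0$, and $\pi^{(n)}_t:=\p(S_n=t)\le x^t$. We often use $g>1/4$.

\subsection{Other columns}
Let $\mu$ be a probability measure on $V=\BF_q^n$, and let $\bv_1,\bv_2,\ldots$ be independent with law $\mu$. For $t\ge-n$ put
\[
X^\mu_t=n-\dim{\rm span}(\bv_1,\ldots,\bv_{n+t}),\qquad S^\mu=\inf\{t:X^\mu_t=0\}.
\]
For a set $T$ of integers $t\ge -n$, our objects of study are
\[
\delta_n(S)=\inf_\mu\dtv(S^\mu,S),\qquad
\delta_n(T)=\inf_\mu\dtv\big((X^\mu_t)_{t\in T},(X_t)_{t\in T}\big).
\]

For a subspace $U$ of codimension $i$, write $f(U)=q^i\mu(U)$. If $W\subseteq U$, then
\begin{equation}\label{hyperplanes}
f(W)-f(U)=\sum_{H:\ W\subseteq H}\big(f(H)-f(U)\big),
\end{equation}
where $H$ runs over hyperplanes of $U$. Indeed, if $W$ has codimension $r\ge1$ in $U$, the sum has $(q^r-1)/(q-1)$ terms, and each vector of $U\setminus W$ lies in $(q^{r-1}-1)/(q-1)$ of these hyperplanes. Summing now over the hyperplanes of $V$, with $0^0=1$, define
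\[
\Lambda_k=\Lambda_k(\mu)=\frac1{q^n-1}\sum_H\big(f(H)^k-1\big),\qquad \varphi_t=\Lambda_{n+t}-p .
\]

\begin{observation}
The sequence $\Lambda_k$ is convex in $k$, and $\Lambda_0=0$. Hence, for $-n<s<t$,
\begin{equation}\label{convex}
\varphi_t-\varphi_s\ge\frac{t-s}{n+s}\,(p+\varphi_s).
\end{equation}
\end{observation}

\begin{example}\label{lazy}
The \emph{lazy} law with parameter $\varepsilon$ gives the zero vector with probability $\varepsilon$, and a uniform vector otherwise. Here $f(H)=1+(q-1)\varepsilon$ for every $H$. If $\varepsilon=O(p/n)$, then $\Lambda_k=k\varepsilon+O(p^2)$ for $k\le3n$, and $\p(S^\mu>2n)\le\sum_H\mu(H)^{3n}=O(x^{2n})$.
\end{example}

For $l\ge0$, let $\bX^{(n,l)}$ be $\bXn$ with a \emph{pause} at column $l+1$. Its value at time $t$ is $\Xn_t$ if $n+t\le l$, and $\Xn_{t-1}$ otherwise. By \eqref{shift}, to first order $\bX$ is $\bXn$ with a pause at the first column, inserted with probability $p$. We will show that every competitive $\bX^\mu$ is to first order $\bXn$ with a pause at column $l+1$, inserted with the possibly negative weight $\Lambda_{l+1}-\Lambda_l$. These weights must add up to about $p$ by column $n$. They are nondecreasing, so from then on they are at least about $p/n$.

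\section{A first order expansion}\label{sect expansion}

In this section $t_0\in\BZ$ and $K\ge0$ are fixed, $n$ is large, and implied constants depend only on $q,t_0,K$. Signed measures carry the $\ell^1$ norm. A quantity is \emph{negligible} if its size is at most $n^{O(1)}x^{3n/2}$, and $\approx$ denotes equality up to a negligible error.

\begin{lemma}\label{flat}
Suppose $\Lambda_{n+t_0}\le Kx^n$. Let $U$ have codimension $i\le2$, let $H$ run over the hyperplanes of $U$, and let $0\le l\le3n$. Then $f(U)^l$ and $f(H)^l$ are at most $n^{O(1)}$, and
\[
\sum_H|f(H)-f(U)|=O(q^{n/2}),\qquad
\Big|\sum_H\big(f(H)-f(U)\big)f(H)^l\Big|\le n^{O(1)} .
\]
\end{lemma}

\begin{proof}
Put $N=n+t_0$. For $a\ge0$,
\[
\psi(a):=a^N-1-N(a-1)=(a-1)^2\sum_{j=0}^{N-2}(N-1-j)a^j\ge(N-1)(a-1)^2 .
\]
Let $H'$ run over the hyperplanes of $V$. By the hypothesis and \eqref{hyperplanes},
\[
0\le\sum_{H'}\psi(f(H'))\le K-N\big(f(\{0\})-1\big)\le K+N .
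\]
Thus $f(\{0\})=O(1)$ and $\sum_{H'}(f(H')-1)^2=O(1)$. As $f(H')\le q$, we also get $f(H')^N=O(n)$, so $f(H')\le1+O(n^{-1}\log n)$. By \eqref{hyperplanes} the same upper bound holds for all subspaces of codimension at most $3$, which gives the first claim.

Also by \eqref{hyperplanes}, $f(H)-f(U)$ is the sum of $f(H')-1$ over the $q^i$ hyperplanes $H'$ with $H'\cap U=H$. Hence $\sum_H(f(H)-f(U))^2=O(1)$, and Cauchy--Schwarz gives the second claim. The last sum in the statement equals
\[
f(U)^l\big(f(\{0\})-f(U)\big)+\sum_H\big(f(H)-f(U)\big)\big(f(H)^l-f(U)^l\big),
\]
and $|f(H)^l-f(U)^l|\le n^{O(1)}|f(H)-f(U)|$.
\end{proof}

\begin{proposition}\label{expansion}
Suppose $\Lambda_{n+t_0}\le Kx^n$. With all paths restricted to $-n<t\le2n$,
\[
\law(\bX^\mu)-\law(\bX)\approx\sum_{l=0}^{3n-1}\big(\Lambda_{l+1}-\Lambda_l-p\,1(l=0)\big)\big(\law(\bX^{(n,l)})-\law(\bXn)\big).
\]
In particular, uniformly for $-n<t\le2n$,
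\begin{equation}\label{one time}
\law(X^\mu_t)-\law(X_t)\approx\varphi_t\,\big(\law(\Xn_{t-1})-\law(\Xn_t)\big).
\end{equation}
\end{proposition}

\begin{proof}
We expose one column at a time, as in \cite{KK,Maples}, and keep the error terms exactly. The \emph{rank path} of a list of vectors is the sequence of ranks of its initial segments. For $U$ of codimension $i$, let $P_{U,k}$ be the image of $(q^i\mu|_U)^{\otimes k}$ under the rank path. It has mass $f(U)^k$. Let $Q_{i,k}$ be the law of the rank path of $k$ uniform vectors in dimension $n-i$.

If a path $\omega$ has $l$ steps and final rank $j$, let $\omega^0$ and $\omega^+$ be the point masses at its extensions by $j$ and by $j+1$. Define linear maps on measures by
\[
T_i\,\omega=x^{n-i-j}\omega^0+(1-x^{n-i-j})\omega^+,\qquad
D_i\,\omega=x^{l+n-i-j}(\omega^0-\omega^+).
\]
On paths with $j\le n-i$, the map $T_i$ is a Markov kernel. Since $j\le l$, we have $\|D_i\|\le2x^{n-i}$.

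Suppose the first $l$ vectors span $W\subseteq U$, of dimension $j$. The next vector has total mass $f(U)$, of which $x^{n-i-j}f(W)$ lies in $W$. Expand $f(W)$ by \eqref{hyperplanes}. The part of $P_{U,l}$ that comes from $W\subseteq H$ is $x^lP_{H,l}$, so
\[
P_{U,l+1}=f(U)\,T_iP_{U,l}+D_i\sum_H\big(f(H)-f(U)\big)P_{H,l}.
\]
By iteration,
\begin{equation}\label{telescope}
P_{U,k}-f(U)^kQ_{i,k}=\sum_{l<k}\big(f(U)T_i\big)^{k-1-l}D_i\sum_H\big(f(H)-f(U)\big)P_{H,l}.
\end{equation}
Let $e_i$ be the largest norm of the left side, over $U$ of codimension $i$ and $k\le3n$. Lemma \ref{flat} gives $e_2\le n^{O(1)}x^{n/2}$. For $i\le1$, replacing $P_{H,l}$ by $f(H)^lQ_{i+1,l}$ in \eqref{telescope} costs at most $n^{O(1)}x^{n/2}e_{i+1}$. After this replacement the right side has norm at most $n^{O(1)}x^n$, by the last claim of the lemma. So $e_1\le n^{O(1)}x^n$, and for $i=0$ the cost is negligible:
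\[
P_{V,k}-Q_{0,k}\approx\sum_{l<k}(\Lambda_{l+1}-\Lambda_l)\,T_0^{k-1-l}\,(q^n-1)D_0Q_{1,l}.
\]

Now $x^lQ_{1,l}(\omega)$ is the probability that $l$ uniform vectors in $V$ have rank path $\omega$ and lie in a given hyperplane. By symmetry it equals $Q_{0,l}(\omega)(q^{n-j}-1)/(q^n-1)$. Therefore
\[
(q^n-1)D_0Q_{1,l}=\sum_\omega Q_{0,l}(\omega)(1-x^{n-j})(\omega^0-\omega^+)=\sum_\omega Q_{0,l}(\omega)(\omega^0-T_0\,\omega),
\]
which is a pause minus an ordinary step. Taking $k=3n$ expresses $\law(\bX^\mu)-\law(\bXn)$ as the stated sum without the term in $p$. Finally, \eqref{shift} gives
\begin{equation}\label{limit pause}
\law(\bX)-\law(\bXn)=p\,\big(\law(\bX^{(n,0)})-\law(\bXn)\big)+O(p^2)
\end{equation}
on the times $t>-n$.
\end{proof}

To apply this to every law that competes with the uniform one, we use \cite[Theorem 5.1]{Kov}, a consequence of the theory of Br\"and\'en and Huh \cite{BH}. It says that the probability that $N$ independent samples from a law $\mu$ on a finite matroid have rank at least $r$ has an $N$th root which is concave in $\mu$.

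\begin{lemma}\label{a priori}
If $\p(X^\mu_{t_0}=t_0^-)\ge\p(X_{t_0}=t_0^-)-Kx^n$, then $\Lambda_{n+t_0}(\mu)\le K'x^n$, where $K'$ depends only on $q,t_0,K$.
\end{lemma}

\begin{proof}
Put $I(\mu)=\p(X^\mu_{t_0}=t_0^-)-\p(X_{t_0}=t_0^-)$. The first term is the probability of full rank. The uniform law has $I\ge0$, because $t_0^-\le\Xn_{t_0}\le X_{t_0}$. By the concavity theorem, $I\ge-Kx^n$ on the whole segment from the uniform law to $\mu$.

The difference $\p(\Xn_{t_0}=t_0^-)-\p(\Xn_{t_0-1}=t_0^-)$ has a limit $c>0$, namely $\pi_{t_0}$ if $t_0\ge0$, and $g/g_{|t_0|}$ otherwise. Choose $K'$ with $(K'-1)c>K$. The uniform law has $\Lambda_{n+t_0}=0$. So if the conclusion fails, some $\mu'$ on the segment has $\Lambda_{n+t_0}(\mu')=K'x^n$. Since $p\le x^n$, applying \eqref{one time} to $\mu'$ gives $I(\mu')\le-((K'-1)c-o(1))x^n$. For large $n$ this is a contradiction.
\end{proof}

\section{Total Variation Distances, for more than one time}\label{sect several}

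In each lower bound below we may assume that the distance is $O(p)$. Then Lemma \ref{a priori} makes Proposition \ref{expansion} available. For the hitting time we take $t_0=0$, since $\{S^\mu=0\}=\{X^\mu_0=0\}$.

\begin{theorem}\label{thm hitting}
For every prime power $q$, as $n\to\infty$,
\[
\delta_n(S)\sim\frac pn\,\max_{t\ge0}\,t\,\p(S=t).
\]
The maximum is $4g/3$ for $q=2$, and $g/(q-1)$ for $q\ge3$. The lazy law with parameter $p/n$ is asymptotically optimal.
\end{theorem}

\begin{proof}
The ratio $\pi_{t+1}/\pi_t=x/(1-x^{t+1})$ is at most $1$ and decreases with $t$. So $\pi_t\le\pi_0$, and $t\pi_t$ is unimodal. Its mode is $2$ for $q=2$ and $1$ otherwise, which gives the stated values. By \eqref{one time},
\begin{equation}\label{cdf}
\p(S^\mu\le t)-\p(S\le t)\approx-\varphi_t\,\pi^{(n)}_t,\qquad 0\le t\le2n .
\end{equation}

For the lazy law, $\varphi_t\approx tp/n$, and both hitting times exceed $2n$ with negligible probability. Take differences in \eqref{cdf} and use dominated convergence, then unimodality, to get
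\[
\frac np\,\dtv(S^\mu,S)\to\frac12\sum_{t\ge1}|t\pi_t-(t-1)\pi_{t-1}|=\max_t\,t\pi_t .
\]

Conversely, suppose $\delta:=\dtv(S^\mu,S)=O(p/n)$, and fix $t\ge1$. By \eqref{cdf}, $\varphi_0$ and $\varphi_t$ are $O(p/n)$. So \eqref{convex} gives $\varphi_t\ge\varphi_0+tp/n-o(p/n)$. Testing the sets $[0,t]$ and $[1,t]$,
\begin{align*}
\delta&\ge\max(\varphi_t\pi_t,\ \varphi_t\pi_t-\varphi_0\pi_0)-o(p/n)\\
&\ge t\pi_t\,p/n+\max\big(\varphi_0\pi_t,\ \varphi_0(\pi_t-\pi_0)\big)-o(p/n).
\end{align*}
The last maximum is nonnegative, whatever the sign of $\varphi_0$.
\end{proof}

\begin{theorem}\label{thm two}
Fix $q$ and integers $s<t$, and write $M_j=q^j(q^{X_j}-1)$. As $n\to\infty$, $\delta_n(\{s,t\})\sim c_{s,t}\,p/n$, where
\[
c_{s,t}=\frac{t-s}{2(q^t-q^s)}\ \min_{\alpha\in\BR}\ \e\big|M_t-M_s+\alpha(M_s-1)\big|\ >0 .
\]
A lazy law is asymptotically optimal.
\end{theorem}

\begin{proof}
The minimum is attained, since $M_s-1$ is a nonzero integrable variable. It is positive, since $X_t$ is not a function of $X_s$.

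By Proposition \ref{expansion}, up to a negligible error $\law(X^\mu_s,X^\mu_t)-\law(X_s,X_t)$ is
\[
\varphi_s\big(\law(X_{s-1},X_{t-1})-\law(X_s,X_t)\big)+(\varphi_t-\varphi_s)\big(\law(X_s,X_{t-1})-\law(X_s,X_t)\big).
\]
We have replaced $\bXn$ by $\bX$ here, which is allowed because Lemma \ref{flat} gives $|\varphi_s|,|\varphi_t|\le n^{O(1)}x^n$. By \eqref{marginals}, $\p(X_{s-1}=j)/\p(X_s=j)=q^j-x^s$. The probability of moving from $j$ to $i$ in $m=t-s$ steps is $\p(X^{(j)}_{m-j}=i)$, and replacing $m$ by $m-1$ multiplies it by $(q^i-x^mq^j)/(1-x^m)$. So the two signed measures above have densities $x^s(M_s-1)$ and $(M_t-M_s)/(q^t-q^s)$ with respect to $\law(X_s,X_t)$. The distance is therefore
\begin{equation}\label{two distance}
\delta\approx\frac12\,\e\Big|\varphi_s\,x^s(M_s-1)+(\varphi_t-\varphi_s)\frac{M_t-M_s}{q^t-q^s}\Big| .
\end{equation}
The right side is at least $c_{s,t}|\varphi_t-\varphi_s|/(t-s)$. If $\delta=O(p/n)$, then $\varphi_s=O(p/n)$ by \eqref{one time}, and \eqref{convex} gives $\varphi_t-\varphi_s\ge(t-s-o(1))p/n$. This proves the lower bound.

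For fixed $a\in\BR$, the lazy law with parameter $(1+a/n)p/(n+s)$ has $\varphi_s\approx ap/n$ and $\varphi_t-\varphi_s\sim(t-s)p/n$. Choosing $a$ to produce the minimizing $\alpha$ in \eqref{two distance} proves the upper bound.
\end{proof}

As the window of observation grows, the least distance rises to the value $p$ found in \cite{AE} for the whole process.

\begin{theorem}\label{thm window}
Fix $q$, and let $m=m(n)$ be integers with $m\to\infty$ and $m<n$. Then $\delta_n([-m,\infty))\sim mp/n$. The lazy law with parameter $p/n$ is asymptotically optimal.
\end{theorem}

\begin{proof}
For this lazy law the times after $2n$ contribute negligibly, and the sum in Proposition \ref{expansion} is, up to a negligible error,
\[
\frac pn\sum_{l<n}\big(\law(\bX^{(n,l)})-\law(\bX^{(n,0)})\big)+\frac pn\sum_{n\le l<3n}\big(\law(\bX^{(n,l)})-\law(\bXn)\big).
\]
On the times $t\ge-m$, the terms with $l<n-m$ vanish. For $l\ge n$, we have $\bX^{(n,l)}=\bXn$ unless $S_n>l-n$. So the distance is at most $(m+\e S+o(1))p/n$.

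Conversely, let $\mu$ achieve distance $\delta=O(p)$, and put $h=\lfloor\sqrt m\rfloor$. Let $E_j$ be the set of paths with height $j$ at time $-j$, so that $E_h\subseteq E_m$. By \eqref{one time} and \eqref{marginals},
\[
\p(\bX^\mu\in E_j)-\p(\bX\in E_j)\approx-\varphi_{-j}\,g_n/g_j,\qquad j=h,m,
\]
and $g_n/g_j\to1$. Testing $E_m$, $E_h$ and $E_m\setminus E_h$ shows that $|\varphi_{-m}|$ and $|\varphi_{-h}-\varphi_{-m}|$ are at most some $\delta'\approx(1+o(1))\delta$. Now \eqref{convex} gives $(n-m)\delta'\ge(m-h)(p-\delta')$, that is, $\delta'\ge(m-h)p/(n-h)\sim mp/n$.
\end{proof}

\begin{remark}
These lower bounds need the columns to be identically distributed. If the first column is lazy with parameter $p$ and the others are uniform, then \eqref{limit pause} gives distance $O(p^2)$ on the times $t>-n$. We also note that the convexity of $\Lambda_k$ is a first order relative of the log-concavity inequalities of Chan and Pak \cite{CP} for independent sets in matroids representable over $\BF_q$. Those concern full rank at times $t\le0$, and are not used here.
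\end{remark}

\section{Distributional Results}\label{sect distribution}

We turn to a single time $t$, fixed from now on, and put $N=n+t$. The column law will be proportional to weights $w_\bv\ge0$ on the nonzero vectors of $V$. In this section we find equations for the weights, and solve them on average with random weights.

\subsection{Equations for the weights}
Write $w(W)$ for the total weight of a subspace $W$. Let $A^w(u)=\sum_{j=0}^nA^w_ju^j$ be the polynomial determined by
\[
A^w(x^d)=\text{the average of }\big(x^dw(W)\big)^N\text{ over }\dim W=d,\qquad 0\le d\le n .
\]
A uniformly chosen subspace with $z$ elements contains a given subspace of dimension $l\le n$ with probability
\[
\rho_l(z)=\prod_{i=0}^{l-1}\frac{z-q^i}{q^n-q^i}.
\]

\begin{lemma}\label{mixture}
If $w(V)>0$ and $\mu=w/w(V)$, then
\[
A^w(x^n)\,\law(X^\mu_t)=\sum_{j=0}^{\min(n,N)}A^w_j\,x^{nj}\,\law(\Xn_{t-j}).
\]
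\end{lemma}

\begin{proof}
Expanding the power shows that the average of $w(W)^N$ is a combination of the $\rho_l(q^d)$ with $l\le\min(n,N)$, with coefficients free of $d$. So $A^w$ has degree at most $\min(n,N)$.

Integrating $k\mapsto\rho_{n-k}(q^d)$ against a corank law gives the probability that all the columns lie in an independent uniform subspace of dimension $d$. For $X^\mu_t$ this is $x^{(n-d)N}A^w(x^d)/A^w(x^n)$, and for $\Xn_{t-j}$ it is $x^{(n-d)(N-j)}$. So both sides of the identity have the same integral, for $d=0,\ldots,n$. These $n+1$ functions form a basis, since $\rho_l(q^d)\ne0$ exactly when $l\le d$.
\end{proof}

Comparison with \eqref{shift} suggests the target $A^*_j:=x^j/g_j$. Note that $A^*_0+\cdots+A^*_j=1/g_j$.

\begin{corollary}\label{matching}
Fix $\gamma\in(0,1)$ and put $J=\lfloor\gamma n\rfloor$. Suppose $A^w_j=A^*_j$ for $j\le J$, and $|A^w_j|\le e^{O(n)}$ for all $j$. Then for large $n$, the law $\mu=w/w(V)$ is defined and $\dtv(X^\mu_t,X_t)\le x^{nJ}e^{O(n)}$.
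\end{corollary}

\begin{proof}
We have $(x^nw(V))^N=A^w(x^n)\to1$. By Lemma \ref{mixture} and \eqref{shift}, both $A^w(x^n)\law(X^\mu_t)$ and $(g_n/g)\law(X_t)$ are within $x^{nJ}e^{O(n)}$ of $\sum_{j\le J}A^*_jx^{nj}\law(\Xn_{t-j})$. This measure has mass at least $1$, so the estimate survives normalization.
\end{proof}

\subsection{Independent weights}
Let the $w_\bv$ be i.i.d., with cumulants $\kappa_k$. Put $b_k=N^{k-1}\kappa_k/k!$ and $\beta(s)=\sum_{k\ge1}b_ks^k$. Series are formal, and are truncated at the order needed. If $W$ has $z=1/u$ elements, then $\e(u\,w(W))^N$ equals
\begin{equation}\label{Abar}
\bar A(u):=\frac{N!}{N^N}\,u^N[s^N]\,e^{N(z-1)\beta(s)}=\frac{N!}{N^N}\,[s^N]\,e^{N(1-u)\beta(us)/u}.
\end{equation}
This is a polynomial in $u$ of degree at most $N$, and its coefficient $\bar A_j$ depends only on $b_1,\ldots,b_{j+1}$. For $J<N$ we thus have a polynomial map
\[
\Phi:(b_1,\ldots,b_{J+1})\mapsto(\bar A_0,\ldots,\bar A_J).
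\]
Suppose that $D\ge1$ and
\begin{equation}\label{tame}
|b_1-1|\le1/N,\qquad |b_k|\le D^k .
\end{equation}
For $R\ge4D$, $|s|=1$ and $|u|=1/R$, we have $|\beta(us)/u|\le1+1/N+2D^2/R$. So Cauchy's estimate and Stirling's formula give, with $C$ depending only on $D$,
\begin{equation}\label{Abar bound}
|\bar A_j|\le C\sqrt N\,R^je^{CN/R}.
\end{equation}
From here on, vectors carry the sup norm.

\begin{lemma}\label{lagrange}
Put $\theta_j=\prod_{i=1}^jN/(N-i)$. The map $\Phi$ is a bijection from $\{b_1>0\}$ to $\{A_0>0\}$ in $\BR^{J+1}$, with inverse
\begin{equation}\label{inverse}
b_k=\frac1k\,[v^{k-1}]\,e^{kv}\,Y(v)^{k/N},\qquad Y(v)=\sum_{j\le J}(A_0+\cdots+A_j)\,\theta_j\,v^j .
\end{equation}
The coordinates of $b^*:=\Phi^{-1}(A^*)$ do not depend on $J$, and $|b^*_k|\le62^k$ for $k\le N$. If $J=\lfloor\gamma n\rfloor$ with $\gamma\in(0,1)$ fixed and $n$ large, then $\Phi$ and $\Phi^{-1}$ have Lipschitz constant at most $e^{C\sqrt\gamma\,n}$ on the balls of radius $1/(8N)$ about $b^*$ and $A^*$. Here $C$ is absolute.
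\end{lemma}

\begin{proof}
For $b_1>0$, define $G$ by $\beta(s)=sG(\beta(s))$, and put $Y(v)=G(v)^Ne^{-Nv}=\sum Y_jv^j$. This sets up a bijection between $(b_1,\ldots,b_{J+1})$ with $b_1>0$ and $(Y_0,\ldots,Y_J)$ with $Y_0>0$. Lagrange inversion gives $b_k=k^{-1}[v^{k-1}]G^k$, and also
\[
[s^N]\,e^{N(z-1)\beta(s)}=(z-1)\,[v^{N-1}]\,e^{Nzv}\,Y(v).
\]
Hence $\bar A(u)=(1-u)\sum_{j<N}Y_ju^j/\theta_j$, which proves \eqref{inverse}.

We have $\theta_j\le e^j$, because $\theta_j^{1/j}$ increases and $\theta_{N-1}=\prod_{i<N}(1+1/i)^i$. On the complex polydisc of radius $1/(4N)$ about $A^*$, we have $|A_0-1|\le1/4$ and $|A_0+\cdots+A_j|\le5$. So $|Y(v)-1|\le1/2$ for $|v|\le1/60$. Thus \eqref{inverse} is holomorphic on this polydisc, with $|b_k|\le62^k$. On the polydisc of the same radius about $b^*$, condition \eqref{tame} holds with $D=63$. There \eqref{Abar bound} with $R=4D/\sqrt\gamma$ bounds $\Phi$ by $e^{C\sqrt\gamma\,n}$. Cauchy's estimate for the derivatives finishes the proof.
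\end{proof}

We must now show that the formal solution $b^*$ comes from a nonnegative random variable. Recall that $\Theta\ge0$ is a \emph{generalized gamma convolution} if
\begin{equation}\label{ggc}
-\log\e e^{-v\Theta}=av+\int_{(0,\infty)}\log(1+v/\tau)\,\nu(d\tau),\qquad v>0,
\end{equation}
for some $a\ge0$ and some positive measure $\nu$. This class contains gamma variables and their reciprocals, and is closed under independent sums and weak limits \cite{B92}. By a theorem of Bondesson \cite{B15} it is closed under independent products. We also use \cite[Theorem 6.2]{SSV}: if $F\ge0$ on $(0,\infty)$, $F(0+)=0$, and $F$ continues analytically to a map of the upper half-plane into itself, then
\begin{equation}\label{cbf}
F(\lambda)=\int_{[0,\infty)}\frac{\lambda}{1+r\lambda}\,\sigma(dr)
\end{equation}
for a positive measure $\sigma$. The idea of producing infinitely divisible laws by inverting a Laplace exponent goes back to Kendall's identity; see \cite{BKKK}.

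\begin{proposition}\label{levy}
There is an absolute $c_0>0$ such that, for every $q$ and $N\ge3$, some function $\ell(y)\ge c_0N^2e^{-2Ny}$ on $(0,\infty)$ satisfies
\[
\frac{N^{k-1}}{k!}\int_0^\infty y^k\,\ell(y)\,dy=b^*_k,\qquad 1\le k\le N .
\]
\end{proposition}

\begin{proof}
Let $E_0,E_1,\ldots$ be standard exponential and let $\Gamma_N$ be gamma with shape $N$ and scale $1$, all independent. Then
\[
\Theta=\frac N{\Gamma_N}\sum_{i\ge0}x^iE_i
\]
is a generalized gamma convolution. By Euler's identity $\prod_{i\ge0}(1-x^iu)^{-1}=\sum_ju^j/g_j$, we have $\e\Theta^j/j!=\theta_j/g_j$ for $j<N$. These are the coefficients of $Y$ in \eqref{inverse} at $A=A^*$. Define
\[
h(v)=\log v+v-N^{-1}\log\e e^{-v\Theta},\qquad F(\lambda)=h^{-1}(\log\lambda),
\]
noting that $h$ is an increasing bijection from $(0,\infty)$ to $\BR$. The equation for $F$ is $F=\lambda e^{-F}(\e e^{-F\Theta})^{1/N}$. Up to order $N$, this is the equation $\beta=sG(\beta)$ with $\beta=-F$ and $s=-\lambda$. Hence
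\begin{equation}\label{F taylor}
F(\lambda)=-\sum_{k=1}^Nb^*_k(-\lambda)^k+o(\lambda^N),\qquad\lambda\downarrow0 .
\end{equation}

We claim that $F$ has the form \eqref{cbf}. By \eqref{ggc}, $h$ extends analytically off $(-\infty,0]$. On the upper half-plane $\mathbb H$ we have $\im h'<0$, so $h$ is injective there, by integration along segments. The set $h(\mathbb H)$ is open and meets the strip $\{0<\im\zeta<\pi\}$. We show that it is relatively closed in the strip.

Suppose $v_m\in\mathbb H$ and $h(v_m)$ converges in the strip. Since $\im h(v)\ge\arg v+\im v$, the $v_m$ eventually have bounded imaginary parts and arguments bounded away from $\pi$. They are then bounded, because $\re h(v)\ge\log|v|$ for $\re v\ge0$. They do not accumulate at $0$, because $\re h(v)\le h(|v|)$. They do not accumulate on $(0,\infty)$, where $h$ is real. So they have a limit point in $\mathbb H$, as required.

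Thus $h(\mathbb H)$ contains the strip, and $h^{-1}\circ\log$ maps $\mathbb H$ into itself. This map continues $F$, since $h'>0$ on $(0,\infty)$. The claim follows.

As $\lambda\to\infty$ we have $F(\lambda)/\lambda\le e^{-F(\lambda)}\to0$, so $\sigma(\{0\})=0$. Comparing \eqref{cbf} with \eqref{F taylor}, by induction and monotone convergence, gives $b^*_k=\int r^{k-1}\sigma(dr)$ for $k\le N$. So
\[
\ell(y)=N^2\int r^{-2}e^{-Ny/r}\,\sigma(dr)
\]
has the required moments. By \eqref{inverse}, $b^*_1=1$ and $b^*_2=1+Y_1/N\ge1$. Therefore, using H\"older's inequality,
\[
\frac12\le\int_{r\ge1/2}r\,\sigma(dr)\le(b^*_3)^{3/4}\Big(\int_{r\ge1/2}r^{-2}\,\sigma(dr)\Big)^{1/4}.
\]
Since $b^*_3\le62^3$, the lower bound on $\ell$ follows.
\end{proof}

\section{A technical lemma}\label{sect technical}

Infinitely divisible weights with L\'evy density $\ell$ give $\bar A_j=A^*_j$ for all $j<N$. However, we need a single deterministic law, so we must control the fluctuations of $A^w$.

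\begin{lemma}\label{fluctuation}
Fix $q$, $t$, $D\ge1$, $\varepsilon\in(0,1)$ and $\gamma\in(0,1-\varepsilon]$, and put $J=\lfloor\gamma n\rfloor$. Let the $w_\bv$ be i.i.d., with \eqref{tame} holding for $k\le2N$. For large $n$, uniformly over such weights, $\e(A^w_j)^2\le e^{O(n)}$ for all $j\le n$, and
\[
\e(A^w_j-\bar A_j)^2\le e^{C\sqrt\gamma\,n}\,x^{\varepsilon^2n/6}\qquad\text{for } j\le J,
\]
where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
Put $R=4D/\sqrt\gamma$. For a polynomial $P$ of degree at most $N$, let $\widetilde P$ be its remainder modulo $\prod_{d=0}^n(u-x^d)$. The coefficient of $u^j$ in this product has size at most $4x^{\binom{n+1-j}2}$, and the division takes at most $|t|$ steps. So if the coefficients of $P$ have size at most $e^{O(n)}$, the same holds for $\widetilde P$, and
\begin{equation}\label{reduction}
|[u^j](\widetilde P-P)|\le e^{O(n)}x^{\varepsilon^2n^2/2},\qquad j\le J .
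\end{equation}
The mean of $A^w$ is the remainder of $\bar A$. By \eqref{Abar bound} and \eqref{reduction}, it remains to bound variances.

Let $W$, $W'$ and $W\cap W'$ have $z$, $z'$ and $\zeta$ elements. Put $\beta_2(s,s')=\beta(s+s')-\beta(s)-\beta(s')$. Then $\e w(W)^Nw(W')^N$ equals
\[
\Big(\frac{N!}{N^N}\Big)^2[s^Ns'^N]\,e^{N((z-1)\beta(s)+(z'-1)\beta(s')+(\zeta-1)\beta_2(s,s'))}
=:\sum_{a,a',c}K_{aa'c}\,z^az'^{a'}\zeta^c .
\]
Since $ss'$ divides $\beta_2$, only terms with $a+c\le N$ and $a'+c\le N$ occur. On $|s|=|s'|=1/R$, $|z|=|z'|=R$, $|\zeta|=1$, the exponent has size at most $2N+2+CN/R$. So
\begin{equation}\label{K bound}
|K_{aa'c}|\le CN\,e^{CN/R}\,R^{N-a}R^{N-a'} .
\end{equation}
Setting $\zeta=1$ gives the product of the means, so the covariance is obtained by replacing $\zeta^c$ with $\zeta^c-1$.

The number $\zeta^c-1$ counts the $c$-tuples in $W\cap W'$ that are not all zero. Its average over independent uniform $W,W'$ of the given sizes is $\sum_{l=1}^{\min(c,n)}m_{c,l}\,\rho_l(z)\rho_l(z')$. Here $m_{c,l}\le4q^{l(n+c-l)}$ is the number of $n$ by $c$ matrices of rank $l$. Define the polynomials $B_{acl}(u)=m_{c,l}^{1/2}\,u^{N-a}\rho_l(1/u)$. Interpolating in both variables gives
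\begin{equation}\label{variance}
{\rm Var}\,A^w_j=\sum_{a,a',c}K_{aa'c}\sum_{l=1}^{\min(c,n)}\big([u^j]\widetilde B_{acl}\big)\big([u^j]\widetilde B_{a'cl}\big).
\end{equation}

We have $\prod_{i<l}(q^n-q^i)\ge q^{nl}/4$. By the $q$-binomial theorem, the coefficient of $u^k$ in $\prod_{i<l}(1-q^iu)$ has size at most $4q^{kl-k^2/2}$. So the nonzero coefficients of $B_{acl}$ satisfy
\begin{equation}\label{B bound}
|[u^j]B_{acl}|\le32\,x^{(l(n-c)+(l-k)^2)/2},\qquad j=N-a-l+k,\quad0\le k\le l .
\end{equation}
As $c\le n+t$, these are all at most $e^{O(n)}$, which proves the first claim.

Now let $j\le J$ in \eqref{B bound}. Then $N-a\le J+l$, and $l-k=N-a-j\ge c-J$. So either $n-c\ge\varepsilon n/2$, or $l-k\ge\varepsilon n/2$. Since $l\le n$ and $n-c\ge-|t|$, in both cases
\[
l(n-c)+(l-k)^2\ge l\,\varepsilon^2n/5
\]
for large $n$. Hence $R^{N-a}|[u^j]B_{acl}|\le32R^J(Rx^{\varepsilon^2n/10})^l$. Using $l\ge1$ and \eqref{reduction}, we get for all $j\le J$ and large $n$
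\[
R^{N-a}\,|[u^j]\widetilde B_{acl}|\le R^Jx^{\varepsilon^2n/12}.
\]
By \eqref{K bound} and \eqref{variance}, ${\rm Var}\,A^w_j\le CN^5e^{CN/R}R^{2J}x^{\varepsilon^2n/6}$. The choice of $R$ gives the second claim.
\end{proof}

\section{Total Variation Distance, at a single time}\label{sect one}

The fluctuations are only exponentially small, while Corollary \ref{matching} asks for exact equality. We remove them with Brouwer's fixed point theorem, in the spirit of the construction of spherical designs in \cite{BV}.

\begin{theorem}\label{thm one}
There are constants $\gamma_q>0$, with $\gamma_q\to1$ as $q\to\infty$, such that for every fixed prime power $q$ and fixed $t\in\BZ$, as $n\to\infty$,
\[
g\,q^{-(n+1)(n+1+t)}\le\delta_n(\{t\})\le q^{-(\gamma_q-o(1))n^2}.
\]
\end{theorem}

\begin{proof}
Since $X^\mu_t\le n$, the distance is at least $\p(X_t=n+1)$, and \eqref{marginals} gives the lower bound.

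For the upper bound, we show that for each $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$, free of $q$ and $t$, such that weights as in Corollary \ref{matching} exist for large $n$ whenever
\begin{equation}\label{admissible}
0<\gamma\le1-\varepsilon,\qquad\sqrt\gamma<c(\varepsilon)\log q .
\end{equation}
The theorem then follows, with $\gamma_q$ the supremum of the $\gamma$ that satisfy \eqref{admissible} for some $\varepsilon$. Fix $\varepsilon$ and $\gamma\le1-\varepsilon$, and put $J=\lfloor\gamma n\rfloor$.

\emph{A family of random weights.} The Laguerre polynomials satisfy $|L_i(y)|\le e^{y/2}$ for $y\ge0$, and $\int_0^\infty y^kL_i(y)e^{-y}dy=(-1)^ik!\binom ki$; see \cite{Szego}. With $\ell$ from Proposition \ref{levy}, put
\[
\chi_i(y)=c_0N^2e^{-4Ny}L_i(4Ny)/\ell(y),\qquad1\le i\le J+1,
\]
so that $|\chi_i|\le1$. Put $\Delta=e^{C_1\sqrt\gamma\,n}$ and $\eta=\Delta^{-4}$, and let $y_0\ge1$. The constants $C_1$ and $y_0$ are chosen below. Let $\Pi_\bv$ be independent Poisson processes on $(0,y_0]$ with intensity $\ell$. For $\xi$ in the cube $[-\eta,\eta]^{J+1}$, define
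\[
w_\bv(\xi)=\sum_{y\in\Pi_\bv}y\,\big(1+\xi\cdot\chi(y)\big).
\]
For large $n$ these weights are almost surely finite, nonnegative, and affine in $\xi$. For each $\xi$ they are i.i.d., with
\[
b_k(\xi)=\frac{N^{k-1}}{k!}\int_0^{y_0}y^k\big(1+\xi\cdot\chi(y)\big)^k\ell(y)\,dy .
\]

For $k\le2N$ we have $(1+\xi\cdot\chi)^k=1+k\,\xi\cdot\chi+O(N^4\eta^2)\le2$. Also $N^{k-1}/k!\le e^N$ and $\int_0^\infty y^N\ell(y)\,dy\le62^N$. So for $k\le J+1$,
\begin{equation}\label{linearize}
b_k(\xi)=b^*_k+(\mathcal M\xi)_k+O(N^4\,62^k\eta^2)+O\big((62e)^Ny_0^{\,k-N}\big),
\end{equation}
with absolute implied constants. The last term accounts for $y>y_0$, and
\[
(\mathcal M\xi)_k=c_0\,k\,4^{-k-1}\sum_{i=1}^k(-1)^i\binom ki\xi_i .
\]
By binomial inversion, $\|\mathcal M^{-1}\|\le8^{J+2}/c_0$.

Choose the absolute constant $C_1$ so that, for large $n$, $\Delta$ exceeds $\|\mathcal M\|$, $\|\mathcal M^{-1}\|$ and the Lipschitz constants in Lemma \ref{lagrange}, and the first error in \eqref{linearize} is at most $\Delta\eta^2=\Delta^{-7}$. Since $N-k\ge\varepsilon n/2$ in \eqref{linearize}, we can then choose $y_0=y_0(\varepsilon)$ so that the second error is at most $e^{-7C_1n}\le\Delta^{-7}$. Writing $b(\xi)=(b_k(\xi))_{k\le J+1}$, we have
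\begin{equation}\label{near}
\|b(\xi)-b^*-\mathcal M\xi\|\le2\Delta^{-7},\qquad\|b(\xi)-b^*\|\le2\Delta^{-3}.
\end{equation}
Moreover $b_k(\xi)\le2\cdot62^k$ for $k\le N$, and $b_k(\xi)\le2(62ey_0)^k$ for $N<k\le2N$. So \eqref{tame} holds for $k\le2N$, with $D$ depending only on $\varepsilon$.

\emph{A realization that is good for every $\xi$.} Let $P$ be a real polynomial in $\xi$ of total degree at most $N$. Expanding it in products of Chebyshev polynomials and applying Cauchy--Schwarz gives
\[
\sup P^2\le2^{J+1}\binom{N+J+1}{J+1}\int P^2 ,
\]
where the supremum is over the cube and the integral is against the product arcsine law on it. The prefactor is at most $e^{C\sqrt\gamma\,n}$, with $C$ absolute. Both $A^{w(\xi)}_j$ and $\bar A_j$ are such polynomials. Write $A(\xi)=(A^{w(\xi)}_j)_{j\le J}$. Lemma \ref{fluctuation} and Fubini's theorem give, with $C_2=C_2(\varepsilon)$,
\[
\e\sup_\xi\|A(\xi)-\Phi(b(\xi))\|^2\le e^{C_2\sqrt\gamma\,n}x^{\varepsilon^2n/6},\qquad
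\e\sup_{\xi}\max_{j\le n}\big(A^{w(\xi)}_j\big)^2\le e^{O(n)}.
\]
Put $c(\varepsilon)=\varepsilon^2/(6C_2+96C_1)$. Under \eqref{admissible}, the first bound is $o(\Delta^{-16})$. By Markov's inequality, we can fix a realization of the Poisson processes such that, for every $\xi$ in the cube,
\begin{equation}\label{good}
\|A(\xi)-\Phi(b(\xi))\|\le\Delta^{-8},\qquad\max_{j\le n}|A^{w(\xi)}_j|\le e^{O(n)} .
\end{equation}

\emph{An exact solution.} By \eqref{near} and \eqref{good}, both $\Phi(b(\xi))$ and $A(\xi)$ are within $3\Delta^{-2}<1/(8N)$ of $A^*$. So Lemma \ref{lagrange} gives
\[
\|\Phi^{-1}(A(\xi))-b^*-\mathcal M\xi\|\le3\Delta^{-7}.
\]
The continuous map $\xi\mapsto\xi-\mathcal M^{-1}\big(\Phi^{-1}(A(\xi))-b^*\big)$ therefore has values of norm at most $3\Delta^{-6}\le\eta$. By Brouwer's theorem it has a fixed point in the cube, and there $A(\xi)=A^*$. Together with \eqref{good}, this is the hypothesis of Corollary \ref{matching}.
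\end{proof}

The laws just constructed match $X_t$ to within $q^{-\Theta(n^2)}$. By Theorem \ref{thm two}, the same laws miss the pair $(X_t,X_{t+1})$ by at least a constant times $q^{-n}/n$.

\begin{question}
Is $\delta_n(\{t\})=q^{-(1+o(1))n^2}$ for every fixed $q$ and $t$? Proposition \ref{levy} solves the averaged equations for all $j<N$. Our loss in the exponent comes from replacing the random weights by $q^n-1$ fixed numbers.
\end{question}

\end{document}
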